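# LEAST SQUARES ESTIMATORS ARE OPTIMAL IN PROJECTION LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the projection learning problem one is given a function class $W$ and $m$ independent examples from an arbitrary measure with bounded outputs. One has to choose a function in $W$ whose mean squared error is close to the smallest in $W$. The best possible accuracy has been known for special classes, and in some cases for the worst class with a given entropy. We determine it, up to absolute constants, for each individual class, each sample size and each sufficiently high confidence level. We also show that the least squares estimator always attains it. No convexity or rate of decay of entropy is assumed. We only require the admissible range of the outputs to be wider than the class by a fixed factor, and some condition of this kind is necessary.

The answer is a quantity from approximation theory. The smallest error in $W$ is a concave function of the measure, and the optimal expected accuracy is equivalent to the error of approximation of this function by its $m$th Bernstein polynomial. The lower bound holds for every bounded loss function. The dependence on the confidence is governed by the diameters of the sets of near best approximants.

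## 1. Introduction. Setting. Known results

We work in the setting of Cucker and Smale [CS] and Temlyakov [T]. Let $X\subset\mathbb R^d$ be a Borel set, let $W$ be a compact subset of $\mathcal C(X)$, and let $M>0$. Put
$$Z:=\{(x,y):\ |f(x)-y|\le M\ \text{ for all } f\in W\}.$$
The letter $\rho$ stands for an arbitrary Borel probability measure on $Z$, with marginal $\rho_X$ and regression function $f_\rho$. For $z=(x,y)$ we write $\ell(f,z):=(f(x)-y)^2$ and define
$$\mathcal E_\rho(f):=\int\ell(f,z)\,d\rho,\qquad \Phi(\rho):=\inf_{f\in W}\mathcal E_\rho(f),\qquad \Delta_\rho(f):=\mathcal E_\rho(f)-\Phi(\rho).$$
A minimizer $f_W$ of $\mathcal E_\rho$ is an $L_2(\rho_X)$ projection of $f_\rho$ onto $W$.

An *estimator* is a measurable, possibly randomized, map from samples $\mathbf z=(z_1,\dots,z_m)$ to functions $f_{\mathbf z}\in W$. Let $\rho_{\mathbf z}:=\frac1m\sum_i\delta_{z_i}$. A *least squares estimator* $f_{\mathbf z,W}$ is any measurable choice of a minimizer of $\mathcal E_{\rho_{\mathbf z}}$ over $W$. The accuracy confidence function of the projection learning problem, introduced in [T], is
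$$\mathbf{AC}^p_m(W,\eta):=\inf_{f_{\mathbf z}}\sup_\rho\rho^m\{\mathbf z:\Delta_\rho(f_{\mathbf z})\ge\eta^2\}.$$
We work with its inverse. The *threshold* $t_m(W,\delta)$ is the infimum of those $t$ for which some estimator satisfies $\rho^m\{\Delta_\rho(f_{\mathbf z})>t\}\le\delta$ for all $\rho$. We also put
$$R_m(W):=\inf_{f_{\mathbf z}}\sup_\rho E\,\Delta_\rho(f_{\mathbf z}).$$

Let $\mathcal S^r(D)$ be the collection of classes bounded by $D$ whose entropy numbers satisfy $\epsilon_n(W,\mathcal C(X))\le Dn^{-r}$. The following results are presented in [T, Section 2].

**Theorem 1.1 [KT], [T].** *For $r>1/2$ and $\eta\ge m^{-1/4}$,*
$$C_1e^{-c_1(M)m\eta^4}\le\sup_{W\in\mathcal S^r(D)}\mathbf{AC}^p_m(W,\eta)\le C(M,D,r)e^{-c_2(M)m\eta^4}.$$

**Theorem 1.2 [CS], [T].** *If $W\in\mathcal S^r(D)$ is convex, then $\mathbf{AC}^p_m(W,\eta)\le e^{-c(M)m\eta^2}$ for $\eta^2\ge C(M,D,r)m^{-\frac r{1+r}}$.*

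Three further collections of classes are listed in [T] as open cases. All these statements concern the worst class in a collection. Behind them is a more basic question: what is $\mathbf{AC}^p_m(W,\eta)$ for a given class $W$, and which estimator attains it?

For classes of indicator functions the answer is classical. The rate is $(V/m)^{1/2}$, where $V\le m$ is the Vapnik–Chervonenkis dimension, and empirical minimization attains it [Ta], [DL].

For real valued classes there are general upper bounds in terms of localized and offset Rademacher averages [Ko], [LRS]. The known lower bounds do not match them class by class. Those in [LBW] give the order $m^{-1/2}$ in the absence of convexity. Those in [KT] and [RST] use specially constructed classes, and those in [Me] concern empirical minimization alone.

The closest result known to us is the lower bound of Liang, Rakhlin and Sridharan [LRS]. It is a difference of offset averages at two sample sizes. This difference vanishes when the averages are proportional to $1/m$, and it does not account for nonconvexity.

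There is also a reason to doubt that least squares can always be optimal. When $f_\rho\in W$ and the design is given, the optimal rate is governed by local entropy (see, for instance, [N]), and least squares can miss it by a power of $m$ [BM], [C2].

We now introduce two characteristics of a class. The function $\Phi$ is concave. Its *Bernstein polynomial* and the corresponding error of approximation are
$$B_m\Phi(\rho):=\int\Phi(\rho_{\mathbf z})\,d\rho^m,\qquad \Gamma_m(W):=\sup_\rho\big(\Phi(\rho)-B_m\Phi(\rho)\big)=\|\Phi-B_m\Phi\|_\infty .$$
On measures with a given finite support, $B_m$ is the usual Bernstein operator on a simplex. In statistical terms, $\Gamma_m$ is the largest amount by which the expected minimal empirical error can fall below the minimal true error.

The second characteristic measures how far apart two near best approximants can be:
$$\omega(W,\tau):=\sup_\rho\sup_{f,g\in W}\big(M\sqrt\tau\,\|f-g\|_{L_2(\rho_X)}-\Delta_\rho(f)-\Delta_\rho(g)\big).$$

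Our only assumption is
$$\operatorname{diam}W:=\sup_{f,g\in W}\|f-g\|_{\mathcal C(X)}\le M/2.\tag{1.1}$$
The letters $c,C$ denote positive absolute constants, and $C(\cdot)$ depends only on its arguments.

**Theorem 1.3.** *For every $W$ satisfying (1.1), every $m$ and every least squares estimator,*
$$c\,\Gamma_m(W)\le R_m(W)\le\sup_\rho E\,\Delta_\rho(f_{\mathbf z,W})\le C\,\Gamma_m(W).$$

**Theorem 1.4.** *There is an absolute constant $\delta_0>0$ with the following property. Let $W$ satisfy (1.1), let $m\ge1$ and $0<\delta\le\delta_0$, and put*
$$T:=\Gamma_m(W)+\omega\Big(W,\min\Big(1,\frac{\ln(1/\delta)}m\Big)\Big).$$
*Then $cT\le t_m(W,\delta)\le CT$. Moreover, every least squares estimator satisfies*
$$\sup_\rho\rho^m\{\mathbf z:\Delta_\rho(f_{\mathbf z,W})>CT\}\le\delta.$$

Thus $\mathbf{AC}^p_m(W,\eta)$ has a phase transition for every class. It stays above $\delta_0$ while $\eta^2<c\Gamma_m$, and beyond $C\Gamma_m$ its decay is determined by $\omega$.

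In Section 5 we show that the exponents $m\eta^4$ and $m\eta^2$ of Theorems 1.1 and 1.2 correspond to the two extreme behaviors of $\omega$. There we also treat the open cases of [T] and show that $M/2$ in (1.1) cannot be replaced by $M$. As in [T], estimators take values in $W$. Estimators allowed to leave $W$ can do better [RST].

We comment on the technique.

- The lower bound uses a random empirical measure as the unknown measure. This device appears in [SSSS] and [LRS]. In [SSSS] it is used to show that learnability implies convergence of the minimal empirical error, with a loss in the rate. Lemma 2.3 removes all losses except a constant factor.
- For the upper bound it is easy to see that $\Gamma_m$ controls the correlation of $W$ with random signs of small amplitude. The main step, Theorem 3.1, passes to an arbitrary amplitude without convexity and without enlarging $M$. It uses the coupling of Marton [Ma], Lindeberg's method for a soft maximum as in [C1], and a discrete version of the relation between information and estimation error from [GSV].

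Bernstein polynomials were used in learning theory in [BS], for the logarithmic loss. On an interval, Lemma 2.1 below follows (with another constant) from the strong converse inequality of [To] and [KZ]. We need constants that do not depend on the dimension. We make no attempt to optimize them, and ours are very poor.

Throughout, $\sigma_1,\sigma_2,\dots$ are independent symmetric signs, and suprema over $f$ are taken over $W$. We use the contraction principle [LT] in the following form. If $p,u_i,v_i$ are bounded functions on $W$ and $|u_i(f)-u_i(g)|\le|v_i(f)-v_i(g)|$ for all $f,g,i$, then
$$E\sup_f\Big(\sum_i\sigma_iu_i(f)-p(f)\Big)\le E\sup_f\Big(\sum_i\sigma_iv_i(f)-p(f)\Big).\tag{1.2}$$
This follows, one index at a time, from the identity
$$E\sup_f(\sigma_1u(f)-p(f))=\tfrac12\sup_{f,g}\big(|u(f)-u(g)|-p(f)-p(g)\big).$$

We write $\nu h:=\int h\,d\nu$. Let $Y:=\sup_h|(\rho_{\mathbf z}-\rho)h|$, where $h$ ranges over a separable family with $|h-\rho h|\le b$ and $\rho h^2\le v^2$. Talagrand's inequality in the form of [Bo] gives, with probability at least $1-e^{-s}$,
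$$Y\le2EY+v\sqrt{2s/m}+2bs/m.\tag{1.3}$$
We also use standard properties of the Kullback–Leibler divergence and of the mutual information $I(\cdot\,;\cdot)$; see [BLM, Chapter 4]. We drop $W$ from the notation when it is fixed.

## 2. Lower estimates for arbitrary estimators

In this section $\{\ell(f,\cdot)\}_{f\in W}$ may be any uniformly bounded family of measurable functions on a measurable space $Z$ that is separable in the uniform norm.

**Theorem 2.1.** *For every such family and every $n$ we have $R_n\ge c\,\Gamma_n$.*

The formulas for $\Phi(\nu)$ and $\Delta_\nu$ make sense for finite signed measures $\nu$. The function $\Phi$ is then concave and positively homogeneous. In particular, replacing a random measure by a conditional expectation of it does not decrease $E\Phi$.

**Lemma 2.1.** *For $n\le m$ we have $\Gamma_m\le\Gamma_n$ and $n\Gamma_n\le14\,m\Gamma_m$.*

*Proof.* Let $z_i$ be independent with law $\rho$, and let $w_1,\dots,w_n\ge0$ have sum one. Averaging over cyclic shifts of the weights gives
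$$E\,\Phi\Big(\sum_{i=1}^nw_i\delta_{z_i}\Big)\le B_n\Phi(\rho)\le\Phi(\rho).\tag{2.1}$$
Zero weights are allowed, so the first assertion follows.

For the second we iterate $B_m$, that is, we run the Wright–Fisher model (cf. [Ki]). The first generation is $z_1,\dots,z_m$. Each of the $m$ members of a later generation copies an independently and uniformly chosen member of the preceding one. The empirical measure $\rho^{(k)}$ of generation $k$ satisfies
$$E\Phi(\rho^{(k)})\ge\Phi(\rho)-k\Gamma_m.$$
Also $\rho^{(k)}=\sum_iw_i\delta_{z_i}$, with weights independent of the $z_i$.

Trace the ancestors of generation $k$ backwards. The number of nonzero weights is $J_k$, where $J_1=m$ and $J_{j+1}$ is the number of distinct values among $J_j$ uniform draws from $m$ objects. By Bonferroni's inequality,
$$E(J_{j+1}\mid J_j)\le J_j-\frac1m\binom{J_j}2+\frac1{m^2}\binom{J_j}3\le J_j-\frac{J_j(J_j-1)}{3m}.$$
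Hence $e_j:=EJ_j-1$ satisfies $e_{j+1}\le e_j-e_j^2/(3m)$, and so $e_k\le3m/k$.

Take $k=\lceil6m/n\rceil\le7m/n$. Then $J_k\le n$ with probability at least $1/2$, and (2.1) gives $k\Gamma_m\ge\frac12(\Phi(\rho)-B_n\Phi(\rho))$. □

Put $\gamma_m:=17m\Gamma_m$.

**Lemma 2.2.** *Let $\nu$ be a positive measure of mass at most $3m$ such that $\nu\ge\lambda\sum_{i=1}^n\delta_{z_i}$.*

*(a) If $\lambda\ge1$, then*
$$E\,\Phi\Big(\nu+\frac{\sqrt\lambda}4\sum_i\sigma_i\delta_{z_i}\Big)\ge\Phi(\nu)-\gamma_m.$$

*(b) If $0<\lambda\le1$ and $\chi_i\in\{0,1\}$ are independent with mean $\lambda$, then*
$$E\,\Phi\Big(\nu+\sum_i(\chi_i-\lambda)\delta_{z_i}\Big)\ge\Phi(\nu)-\gamma_m.$$

*Proof.* Let $N$ be a Poisson point process with intensity $\nu$. Given that it has $k$ points, they are independent with law $\nu/\nu(Z)$. By Lemma 2.1, $k\Gamma_k\le(14m+k)\Gamma_m$ for all $k\ge1$. Therefore $E\Phi(N)\ge\Phi(\nu)-\gamma_m$.

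Write $N=N'+\sum_iP_i\delta_{z_i}$, where the $P_i$ are Poisson variables with mean $\lambda$ and all the terms are independent. Averaging over $N'$ we obtain
$$E\,\Phi\Big(\nu+\sum_i(P_i-\lambda)\delta_{z_i}\Big)\ge\Phi(\nu)-\gamma_m.\tag{2.2}$$

A concave function $\phi$ satisfies $\phi(k)\le\phi(0)+k(\phi(1)-\phi(0))$ at all integers $k\ge0$. Hence $E\phi(P_i)\le E\phi(\chi_i)$, and (b) follows from (2.2).

For (a), write $P_i=Q(U_i)$ with $Q$ nondecreasing and $U_i$ uniform on $[0,1]$, and put $\sigma_i:=\operatorname{sign}(U_i-1/2)$. Then $E(P_i-\lambda\mid\sigma_i)=\theta\sigma_i$, where by Hölder's inequality
$$\theta=E|P_i-Q(1/2)|\ge\frac12E|P_i-\lambda|\ge\frac12\,\frac{\lambda^{3/2}}{(\lambda+3\lambda^2)^{1/2}}\ge\frac{\sqrt\lambda}4.$$
Take the conditional expectation given $\sigma$ in (2.2). It remains to note that $E\Phi(\nu+t\sum_i\sigma_i\delta_{z_i})$ is concave and even in $t$, hence nonincreasing for $t\ge0$. □

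The next lemma shows that revealing a small fixed fraction of a sample accounts for at most half of $\Gamma_m$.

**Lemma 2.3.** *Let $k=68$, $K=64k^2$ and $m=K2^Kn$. For any $\rho$ and independent $z_i$ with law $\rho$,*
$$E\,\Phi\Big((m-n)\rho+\sum_{i=1}^n\delta_{z_i}\Big)\ge m\Phi(\rho)-\tfrac12m\Gamma_m.$$

*Proof.* Define
$$H(t,j):=\Phi(m\rho)-E\,\Phi\Big(m\rho+t\sum_{i=1}^j(\delta_{z_i}-\rho)\Big).$$
This function is nonnegative, nondecreasing in $j$, convex in $t$, and zero at $t=0$. We have to bound $H(1,n)$.

Suppose $n\le j\le m/(2K)$. Take $2j$ independent points $z_i,z_i'$ with law $\rho$ and put
$$\nu:=(m-2Kj)\rho+K\sum_{i=1}^j(\delta_{z_i}+\delta_{z_i'}),\qquad \nu':=\nu+k\sum_{i=1}^j\sigma_i(\delta_{z_i}-\delta_{z_i'}).$$
The measure $\nu'$ is the average of $\nu+2k\sum_i\sigma_i\delta_{z_i}$ and $\nu-2k\sum_i\sigma_i\delta_{z_i'}$. Since $2k=\sqrt K/4$, Lemma 2.2(a), applied with the points fixed, gives $E\Phi(\nu')\ge E\Phi(\nu)-\gamma_m$.

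Interchanging $z_i$ and $z_i'$ whenever $\sigma_i=-1$, we see that $\nu'$ has the same law as
$$m\rho+(K+k)\sum_{i=1}^j(\delta_{z_i}-\rho)+(K-k)\sum_{i=1}^j(\delta_{z_i'}-\rho).$$
Averaging over the $z_i'$ and using convexity in $t$, we get
$$H(K,2j)+\gamma_m\ge H(K+k,j)\ge H(K,j)+kH(1,n).$$
Summing over $j=n,2n,\dots,2^{K-1}n$ gives
$$Kk\,H(1,n)\le H(K,m/K)+K\gamma_m.$$
By Lemma 2.1, $H(K,m/K)\le m\Gamma_{m/K}\le K\gamma_m$. Hence $H(1,n)\le2\gamma_m/k=m\Gamma_m/2$. □

*Proof of Theorem 2.1.* Consider an estimator that uses $n$ examples and has expected excess error at most $R$ for every measure. Let $m$ be as in Lemma 2.3. Fix $\rho$ and draw $\mathbf z$ from $\rho^m$. Apply the estimator to $z_{i_1},\dots,z_{i_n}$, where the indices are independent and uniform in $\{1,\dots,m\}$, and call the result $\hat f$. Given $\mathbf z$, these examples are independent with law $\rho_{\mathbf z}$. Therefore
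$$R\ge E\,\mathcal E_{\rho_{\mathbf z}}(\hat f)-B_m\Phi(\rho).$$

Fix the indices and a set $S$ of exactly $n$ indices containing them. The points $z_i$ with $i\notin S$ are independent of $\hat f$. By Lemma 2.3,
$$mE\,\mathcal E_{\rho_{\mathbf z}}(\hat f)=E\Big((m-n)\mathcal E_\rho(\hat f)+\sum_{i\in S}\ell(\hat f,z_i)\Big)\ge m\Phi(\rho)-\tfrac12m\Gamma_m.$$
Taking the supremum over $\rho$ gives $R\ge\Gamma_m/2$. By Lemma 2.1 this is at least $\Gamma_n/(28K2^K)$. □

## 3. Least squares estimators for arbitrary hypothesis spaces

We return to the square loss and assume (1.1). By scaling we take $M=1$. By subtracting a fixed member of $W$ from all functions and outputs we arrange that $|f|\le1/2$ for $f\in W$. Then $Z=\{(x,y):a(x)\le y\le b(x)\}$, where
$$a(x):=\max_ff(x)-1,\qquad b(x):=\min_ff(x)+1.$$
If $\min_ff(x)\le w\le\max_ff(x)$, then both $w-a(x)$ and $b(x)-w$ lie in $[1/2,1]$.

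We call $z=(x,y)$ *extreme* if $y=a(x)$ or $y=b(x)$. For $f,g\in W$,
$$\begin{aligned}|\ell(f,z)-\ell(g,z)|&\le2|f(x)-g(x)|&&\text{for all }z,\\ |\ell(f,z)-\ell(g,z)|&\ge|f(x)-g(x)|&&\text{for extreme }z.\end{aligned}\tag{3.1}$$

Let $\kappa_{x,w}$ be the probability measure on the two extreme points over $x$ with mean output $w$. For $w=f(x)$ both of its weights lie in $[1/3,2/3]$. The $\chi^2$ divergence, which bounds the Kullback–Leibler divergence from above, is
$$\chi^2(\kappa_{x,w'}\|\kappa_{x,w})=\frac{(w'-w)^2}{(w-a(x))(b(x)-w)}.\tag{3.2}$$
Replacing the conditional laws of a measure $\rho$ by $\kappa_{x,f_\rho(x)}$ changes neither $\rho_X$ nor $\Delta_\rho$. We call the result the *extreme version* of $\rho$.

Given $x_1,\dots,x_m$, we write $\langle\sigma,f\rangle:=\sum_i\sigma_if(x_i)$ and $|f|_2^2:=\sum_if(x_i)^2$.

**Theorem 3.1.** *Let $z_1,\dots,z_m$ be extreme and $\nu:=\sum_i\delta_{z_i}$. For every $t\ge1$,*
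$$E\sup_f\big(t\langle\sigma,f\rangle-\Delta_\nu(f)\big)\le C(t)\,m\Gamma_m.$$

We begin with small amplitudes.

**Lemma 3.1.** *Let $z_1,\dots,z_m$ be extreme, and let $\nu\ge\sum_i\delta_{z_i}$ have mass at most $3m$. If the $\xi_i$ are independent and centered and $|\xi_i|\le1/4$, then*
$$E\sup_f\Big(\sum_i\xi_if(x_i)-\Delta_\nu(f)\Big)\le\gamma_m.$$

*Proof.* By convexity in each $\xi_i$, it is enough to treat $\xi_i=\sigma_i/4$. By (1.2) and (3.1), replacing $f(x_i)$ by $-\ell(f,z_i)$ does not decrease the expectation. The resulting expression is $\Phi(\nu)-E\Phi(\nu+\frac14\sum_i\sigma_i\delta_{z_i})$, and Lemma 2.2(a) applies. □

For $g\in W$ and $\nu=3\sum_i\kappa_{x_i,g(x_i)}$ we have $\Delta_\nu(f)=3|f-g|_2^2$. So for any $x_1,\dots,x_m$,
$$E\sup_f\big(\langle\sigma,f-g\rangle-12|f-g|_2^2\big)\le4\gamma_m.\tag{3.3}$$

Let $F$ be a random element of $W$ with finitely many values, and let $\mathcal D$ be another random variable. A *replica* of $F$ given $\mathcal D$ is a variable $F'$ drawn, with fresh randomness, from the conditional law of $F$ given $\mathcal D$. The pairs $(F,\mathcal D)$ and $(F',\mathcal D)$ have the same law.

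Suppose that $x\in X$ and $\zeta\in\mathbb R$ are functions of $\mathcal D$ and that $E(\zeta\mid F,x)=\theta F(x)$. Then $E\zeta F'(x)=E\zeta F(x)=\theta EF(x)^2$. This gives the standard identity
$$E\big[(\zeta-\theta F(x))F'(x)\big]=\theta\,E\operatorname{Var}(F(x)\mid\mathcal D).\tag{3.4}$$

**Lemma 3.2.** *Let $\mu$ be a finitely supported probability measure on $X$. Given $F$, let $(u_j,y_j,y_j')$, $j\ge1$, be independent triples in which $u_j$ has law $\mu$ and $y_j,y_j'$ are two independent outputs drawn from $\kappa_{u_j,F(u_j)}$. Let $\mathcal D_n$ consist of the first $n$ triples. Then for $n\ge1$,*
$$E\int\operatorname{Var}(F(x)\mid\mathcal D_{n-1})\,d\mu(x)\le288\,\Gamma_n.$$

*Proof.* Let $F'$ be a replica of $F$ given $\mathcal D_n$, and put $\nu:=\sum_{j\le n}\delta_{(u_j,y_j)}$. Given $F$, the pairs $(u_j,y_j)$ are independent examples with regression function $F\in W$. Hence
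$$E\Delta_\nu(F')=E\Delta_\nu(F)\le n\Gamma_n.$$

Fix $F$ and these pairs, and apply Lemma 3.1 with $n$ in place of $m$ and $\xi_j=(y_j'-F(u_j))/4$. Substitute $f=F'$ in the supremum and take expectations. By (3.4),
$$\frac14\sum_{j=1}^nE\operatorname{Var}(F(u_j)\mid\mathcal D_n)\le\gamma_n+n\Gamma_n=18n\Gamma_n.$$
By symmetry, $E\operatorname{Var}(F(u_n)\mid\mathcal D_n)\le72\Gamma_n$.

The likelihood of $(y_n,y_n')$ always lies in $[1/9,4/9]$. So the conditional law of $F$ given $\mathcal D_n$ is at least $1/4$ times its conditional law given $\mathcal D_{n-1}$. The same inequality holds for the variances. Since $u_n$ is independent of $\mathcal D_{n-1}$, the lemma follows. □

*Proof of Theorem 3.1.* Let $F=F(\sigma)$ attain the supremum, and put $u:=E\Delta_\nu(F)$ and $\gamma:=\gamma_m$. We have to bound $tE\langle\sigma,F\rangle-u$. Lemma 3.1 gives $E\langle\sigma,F\rangle\le4(u+\gamma)$, so we may assume $u+\gamma>0$.

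Fix $\theta\in(0,1)$, to be chosen later.

*Step 1.* We construct a random element $G$ with the same law as $F$ such that
$$I:=I(\sigma;G)\le129\,\theta(u+\gamma),\qquad E|F-G|_2^2\le576\,\gamma/\theta^2.\tag{3.5}$$
It will be a replica of $F$ given several noisy observations. Given $F$, these observations are independent of each other and of $\sigma$. Write
$$V(\mathcal D):=\sum_iE\operatorname{Var}(F(x_i)\mid\mathcal D).$$
This quantity does not increase when observations are added.

Put $\theta_j:=2^{-j}\theta$. Given $F$, let $\zeta^j\in\{-1,1\}^m$ have independent coordinates with means $\theta_jF(x_i)$. Apply Lemma 3.1, conditionally on $F$, to $\xi_i=(\zeta_i^j-\theta_jF(x_i))/8$, and substitute for $f$ a replica of $F$ given $\zeta^j$. By (3.4),
$$V(\zeta^j)\le8(u+\gamma)/\theta_j.\tag{3.6}$$

Let $\mathcal D$ be any collection of the other observations. Compare the law of $\zeta^j$ given $F$ with the product law having means $\theta_jE(F(x_i)\mid\mathcal D)$. The $\chi^2$ bound in each coordinate gives
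$$I(F;\zeta^j\mid\mathcal D)\le2\theta_j^2V(\mathcal D).$$
Let $\mathcal A:=(\zeta^J,\zeta^{J-1},\dots,\zeta^0)$. By the chain rule and (3.6), for $J$ large enough,
$$I(F;\mathcal A)\le2\theta_J^2m+\sum_{j=0}^{J-1}2\theta_j^2\,\frac{8(u+\gamma)}{\theta_{j+1}}\le65\,\theta(u+\gamma).$$

Next take $\mathcal D_n$ from Lemma 3.2, with $\mu=\frac1m\sum_i\delta_{x_i}$ and $n=\lfloor\theta^2m\rfloor$. The same comparison, now using (3.2), gives
$$I(F;\mathcal D_n\mid\mathcal A)\le8\frac nmV(\mathcal A)\le64\,\theta(u+\gamma).$$
Lemmas 3.2 and 2.1 give
$$V(\mathcal A,\mathcal D_n)\le288\,m\Gamma_{n+1}\le288\,\gamma/\theta^2.$$

Let $G$ be a replica of $F$ given $(\mathcal A,\mathcal D_n)$. Then $E|F-G|_2^2=2V(\mathcal A,\mathcal D_n)$, and $I(\sigma;G)\le I(F;\mathcal A,\mathcal D_n)$ by the data processing inequality. This proves (3.5).

*Step 2.* We estimate $E\langle\sigma,F-G\rangle$. Put $\beta_i:=E(\sigma_i\mid G,\sigma_1,\dots,\sigma_{i-1})$. The chain rule and Pinsker's inequality give $\sum_iE\beta_i^2\le2I$.

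Define $\sigma'$ using fresh independent randomness. If $\sigma_i\beta_i>0$, reverse $\sigma_i$ with probability $|\beta_i|/(1+|\beta_i|)$. Otherwise keep it. Then $\sigma_i'$ is symmetric given $G$ and the preceding coordinates of $\sigma$ and $\sigma'$. Hence $\sigma'$ is uniformly distributed and independent of $G$, and (3.3) gives
$$E\langle\sigma',F-G\rangle\le4\gamma+12E|F-G|_2^2.$$

The difference $F-G$ is a function of $(\sigma,G)$, and $|E(\sigma_i-\sigma_i'\mid\sigma,G)|\le2|\beta_i|$. Therefore $E\langle\sigma-\sigma',F-G\rangle\le2I+E|F-G|_2^2$. Altogether,
$$E\langle\sigma,F-G\rangle\le4\gamma+13E|F-G|_2^2+2I.\tag{3.7}$$

*Step 3.* We estimate $E\langle\sigma,G\rangle$. Let $\pi$ be the law of $G$ and put $K:=31t^2$. The variational formula for the Kullback–Leibler divergence, applied for each $\sigma$, gives
$$\frac{2tE\langle\sigma,G\rangle-u}K\le I+E\ln\int\exp\Big(\frac{2t\langle\sigma,f\rangle-\Delta_\nu(f)}K\Big)d\pi(f).\tag{3.8}$$

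Let $\chi_i\in\{0,1\}$ be independent with mean $1/K$. We claim that the last term does not decrease when the summands $2t\sigma_if(x_i)$ are replaced, one at a time, by $(1-K\chi_i)\ell(f,z_i)$. With all other variables fixed, this amounts to
$$E\ln\int e^{2t\sigma_if(x_i)/K}dq(f)\le E\ln\int e^{(1-K\chi_i)\ell(f,z_i)/K}dq(f)\tag{3.9}$$
for a probability measure $q$ on $W$.

If a function $v$ has oscillation at most one and $|s|\le1$, then
$$\frac{s^2}{2e}\operatorname{Var}_qv\le\ln\int e^{sv}dq-s\int v\,dq\le\frac{es^2}2\operatorname{Var}_qv.$$
Indeed, the second derivative in $s$ of the middle expression is the variance of $v$ under a measure whose density with respect to $q$ lies in $[1/e,e]$.

Thus the left side of (3.9) is at most $2et^2K^{-2}\operatorname{Var}_qf(x_i)$. The right side is at least $(K-1)(2eK^2)^{-1}\operatorname{Var}_q\ell(f,z_i)$. By (3.1) the second variance is at least the first, and $K-1\ge4e^2t^2$. This proves the claim.

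After all the replacements the exponent equals $\Phi(\nu)/K-\sum_i\chi_i\ell(f,z_i)$. Bounding the integral by a supremum, we see that the last term of (3.8) is at most
$$\Phi(\nu/K)-E\,\Phi\Big(\sum_i\chi_i\delta_{z_i}\Big).$$
By Lemma 2.2(b) this is at most $\gamma$. Hence
$$tE\langle\sigma,G\rangle\le\tfrac12(u+K\gamma+KI).\tag{3.10}$$

*Step 4.* By (3.7) and (3.10),
$$tE\langle\sigma,F\rangle-u\le-\frac u2+\frac{K+4t}2\,I+\Big(\frac K2+4t\Big)\gamma+13t\,E|F-G|_2^2.$$
Choose $\theta:=1/(129(K+4t))$. By (3.5) the second term on the right is at most $(u+\gamma)/2$. So $u$ cancels, and what remains is at most $C(t)\gamma$. □

We now pass to a random sample. Fix $\rho$ and $f_W$, and put $h_f:=\ell(f,\cdot)-\ell(f_W,\cdot)$, so that $\rho h_f=\Delta_\rho(f)$. With $x_i$ independent of law $\rho_X$, define
$$\Psi_\rho(t):=E\sup_f\Big(\frac tm\langle\sigma,f\rangle-\Delta_\rho(f)\Big).$$
This function is convex and even, hence nondecreasing for $t\ge0$. Symmetrization, with $\Delta_\rho(f)$ divided equally between the sample and its independent copy, followed by (1.2) and (3.1), gives
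$$E\sup_f\big(\pm t(\rho_{\mathbf z}-\rho)h_f-\Delta_\rho(f)\big)\le\Psi_\rho(4t).\tag{3.11}$$

**Corollary 3.1.** *For all $\rho$ and $t\ge4$ we have $\Psi_\rho(t)\le C(t)\Gamma_m$.*

*Proof.* We may replace $\rho$ by its extreme version. Write
$$-\Delta_\rho(f)=-\tfrac12\rho_{\mathbf z}h_f+\tfrac12\big((\rho_{\mathbf z}-\rho)h_f-\Delta_\rho(f)\big).$$
By (3.11),
$$\Psi_\rho(t)\le\frac12E\sup_f\Big(\frac{2t}m\langle\sigma,f\rangle-\rho_{\mathbf z}h_f\Big)+\frac12\Psi_\rho(4).$$
The last term is at most $\Psi_\rho(t)/2$ and can be moved to the left. Next, $\rho_{\mathbf z}h_f=\Delta_{\rho_{\mathbf z}}(f)-\Delta_{\rho_{\mathbf z}}(f_W)$, and $E\Delta_{\rho_{\mathbf z}}(f_W)\le\Gamma_m$. It remains to apply Theorem 3.1 for each $\mathbf z$. □

*Proof of Theorem 1.3.* The lower bound is Theorem 2.1. For $f=f_{\mathbf z,W}$ we have $\rho_{\mathbf z}h_f\le0$, and therefore $\Delta_\rho(f)\le2(\rho-\rho_{\mathbf z})h_f-\Delta_\rho(f)$. By (3.11) and Corollary 3.1,
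$$E\Delta_\rho(f_{\mathbf z,W})\le\Psi_\rho(8)\le C\Gamma_m.\qquad\square$$

## 4. The accuracy confidence function

We keep the normalization of Section 3. We first relate $\omega$ to the following second order modulus of smoothness of $\Phi$:
$$\Omega(\tau):=\sup\big(2\Phi(\rho)-\Phi((1+v)\rho)-\Phi((1-v)\rho)\big).$$
The supremum is over all $\rho$ and all functions $v$ with $|v|\le1$, $\rho v=0$ and $\rho v^2\le\tau$.

**Lemma 4.1.** *For $0<\tau\le1$ and $A\ge1$,*
$$c\min(\tau,\sqrt\tau\operatorname{diam}W)\le\Omega(\tau)\le\omega(4\tau),\tag{4.1}$$
$$\omega(A\tau)\le CA^2\,\Omega(\tau/A).\tag{4.2}$$
*In particular, $\omega(\tau)$, $\Omega(\tau)$ and $\Omega(\tau/6)$ are equivalent up to absolute constants.*

*Proof.* Let $f^\pm$ minimize the error for $(1\pm v)\rho$. The expression in the definition of $\Omega$ equals
$$\int v\,\big(\ell(f^-,\cdot)-\ell(f^+,\cdot)\big)\,d\rho-\Delta_\rho(f^+)-\Delta_\rho(f^-).$$
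By the Cauchy–Schwarz inequality and (3.1), it is at most $\omega(4\tau)$.

For the lower bound in (4.1), fix $x$. Let $w_0:=\min_ff(x)$ and $w_0+L:=\max_ff(x)$. Up to an affine function of $w$,
$$\Phi(\kappa_{x,w})=\min_f\big(f(x)^2-2wf(x)\big).$$
The right side has slope $-2w_0$ for $w\le w_0$ and slope $-2(w_0+L)$ for $w\ge w_0+L$. Take the step $\alpha:=\sqrt\tau/4$ and the centers $w_0+j\alpha$, $0\le j\le\lceil L/\alpha\rceil$. The corresponding second differences, taken with the sign used in $\Omega$, have sum $2L\alpha$. By (3.2) each of them is at most $\Omega(\tau)$. Thus
$$\Omega(\tau)\ge\frac{2L\alpha}{L/\alpha+2}\ge\frac23\min(\alpha^2,L\alpha).$$
Taking the supremum over $x$ completes the proof of (4.1).

For (4.2), put $\alpha:=\sqrt{A\tau}$. Take $\rho$ equal to its extreme version, take $f,g\in W$, and write
$$L:=\|f-g\|_{L_2(\rho_X)},\qquad \Delta:=\Delta_\rho(f)+\Delta_\rho(g).$$
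We must bound $\alpha L-\Delta$, and we may assume it is positive. If $L<16\alpha$, then $\alpha L\le16A\min(\tau,\sqrt\tau\operatorname{diam}W)$, and (4.1) at $\tau/A$ suffices.

Let $L\ge16\alpha$, so that $\alpha\le1/32$. The function $h:=\ell(f,\cdot)-\ell(g,\cdot)$ satisfies $|h|\le1$, $\rho h^2\ge L^2$ and $|\rho h|\le\Delta<\alpha L$. Its standard deviation $S$ is therefore at least $L/2$. Put $v:=2\alpha(h-\rho h)/S$. Then $|v|\le1/2$ and $\rho v^2=4\alpha^2$.

Let $\phi(s):=\Phi((1+sv)\rho)$. Using $g$ as a competitor at $s=1$ and $f$ at $s=-1$, we get
$$2\phi(0)-\phi(1)-\phi(-1)\ge2\alpha S-\Delta\ge\alpha L-\Delta.$$
With $J:=\lceil3A\rceil$, the left side equals
$$\sum_{|j|<J}(J-|j|)\Big(2\phi\big(\tfrac jJ\big)-\phi\big(\tfrac{j+1}J\big)-\phi\big(\tfrac{j-1}J\big)\Big).$$
The $j$th second difference corresponds to the measure $(1+jv/J)\rho$ and the function $v/(J+jv)$. It is therefore at most $\Omega(8\alpha^2/J^2)\le\Omega(\tau/A)$. The coefficients have sum $J^2$, which proves (4.2).

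Finally, $\Omega(\tau)\le\omega(4\tau)\le C\Omega(\tau/4)\le C\omega(\tau)$ and $\omega(\tau)\le\omega(6\tau)\le C\Omega(\tau/6)$. □

**Lemma 4.2.** *Let $0<\tau\le1/2$ and $t<\Omega(\tau)/2$. For every estimator there is a measure $\rho$ with*
$$\rho^m\{\Delta_\rho(f_{\mathbf z})>t\}\ge\tfrac14e^{-3m\tau}.$$

*Proof.* Choose $\rho^\pm=(1\pm v)\rho$ with second difference greater than $2t$. Then $\Delta_{\rho^+}(f)+\Delta_{\rho^-}(f)>2t$ for every $f\in W$. So the sum of the two failure probabilities is at least $\int\min(d(\rho^+)^m,d(\rho^-)^m)$. By Le Cam's inequality this is at least
$$\frac12\Big(\int\sqrt{1-v^2}\,d\rho\Big)^{2m}\ge\frac12(1-\tau)^{2m}\ge\frac12e^{-3m\tau}.\qquad\square$$

**Lemma 4.3.** *Let $s\ge1$, $\tau:=\min(1,s/m)$ and $u\ge C_0(\Gamma_m+\omega(\tau))$, where $C_0$ is a large absolute constant. For any $\rho$, with probability at least $1-e^{-s}$,*
$$|(\rho_{\mathbf z}-\rho)h_f|\le\tfrac12\max(\Delta_\rho(f),u)\quad\text{for all }f\in W.\tag{4.3}$$

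*Proof.* The left side is at most $4\operatorname{diam}W$. By Lemma 4.1 this settles the cases $s\ge m$ and $u=0$.

Otherwise put $u_j:=2^ju$ and $\tau_j:=(j+2)\tau$ for $j\ge0$. Let $Y_j$ be the supremum of the left side of (4.3) over those $f$ with $\Delta_\rho(f)\le u_j$. Since $h_{f_W}=0$, the variable $Y_j$ is at most the sum of the two one-sided suprema. Hence (3.11) with $t=64$ and Corollary 3.1 give
$$EY_j\le u_j/32+C\Gamma_m.$$
For the same $f$, (3.1) and the definition of $\omega$ give
$$(2\tau_j\,\rho h_f^2)^{1/2}\le\big(u_j+\omega(2^{11}\tau_j)\big)/16.$$

Apply (1.3) with $(j+2)s$ in place of $s$ and $b=4\operatorname{diam}W$. By Lemma 4.1, with probability at least $1-e^{-(j+2)s}$,
$$Y_j\le u_j/8+C\Gamma_m+C(j+2)^2\omega(\tau)\le u_j/4,$$
provided $C_0$ is large enough. The exceptional probabilities have sum at most $e^{-s}$, and the inequalities $Y_j\le u_j/4$ together imply (4.3). □

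*Proof of Theorem 1.4.* Put $s:=\ln(1/\delta)$ and $\tau:=\min(1,s/m)$. If (4.3) holds and $\Delta_\rho(f)>u$, then $\rho_{\mathbf z}h_f>0$, so $f$ does not minimize the empirical error. This proves the upper bounds.

If $\delta<1/16$, then $\frac14e^{-s/2}>\delta$. Lemmas 4.2 and 4.1 then give
$$t_m(W,\delta)\ge\Omega(\tau/6)/2\ge c\,\omega(\tau).$$
It remains to prove that $t_m(W,\delta_0)\ge c\Gamma_m$.

Lemma 4.2 and Theorem 1.3 give $\Omega(1/(6m))\le CR_m\le C\Gamma_m$. By (4.2), $\omega(k/m)\le Ck^2\Gamma_m$ for all integers $k\ge1$. Let $\Lambda_k$ be the event that (4.3) holds with $u=C_1k^2\Gamma_m$. For a large absolute constant $C_1\ge1$, Lemma 4.3 gives $\rho^m(\Lambda_k)\ge1-e^{-k}$.

Take an integer $k_0\ge3$, and put $\delta_0:=e^{-k_0}$ and $U:=C_1k_0^2\Gamma_m$. Suppose an estimator satisfies $\rho^m\{\Delta_\rho(f_{\mathbf z})>t\}\le\delta_0$ for all $\rho$. We may assume $t\le U$. Define a new estimator by
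$$\tilde f:=f_{\mathbf z}\ \text{ if }\ \Delta_{\rho_{\mathbf z}}(f_{\mathbf z})\le2U,\qquad \tilde f:=f_{\mathbf z,W}\ \text{ otherwise}.$$

We always have $\rho_{\mathbf z}h_{\tilde f}\le2U$. Hence $\Delta_\rho(\tilde f)\le4C_1k^2\Gamma_m$ on $\Lambda_k$ for $k\ge k_0$.

On $\Lambda_{k_0}\cap\{\Delta_\rho(f_{\mathbf z})\le t\}$ we have $\rho_{\mathbf z}h_{f_{\mathbf z}}\le3U/2$ and $\min_f\rho_{\mathbf z}h_f\ge-U/2$. So $\tilde f=f_{\mathbf z}$ on this event. Consequently,
$$E\Delta_\rho(\tilde f)\le t+4C_1\Gamma_m\Big(k_0^2e^{-k_0}+\sum_{k\ge k_0}(k+1)^2e^{-k}\Big).$$
By Theorem 2.1, the supremum of the left side over $\rho$ is at least $c\Gamma_m$. For a sufficiently large absolute constant $k_0$ we obtain $t\ge c\Gamma_m/2$. □

## 5. Some examples

In this section $M=1$.

**Example 1. Convex classes.** For convex classes both characteristics simplify. Define the worst case offset average
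$$O_m(t):=\sup_{x_1,\dots,x_m}\ \sup_{g\in W}\ \frac1mE\sup_f\big(t\langle\sigma,f-g\rangle-|f-g|_2^2\big).$$

**Theorem 5.1.** *If $W$ is convex and satisfies (1.1), then, with absolute constants and for $0<\tau\le1$,*
$$R_m(W)\asymp\Gamma_m(W)\asymp O_m(1),\qquad \omega(W,\tau)\asymp\min(\tau,\sqrt\tau\operatorname{diam}W).$$

*Proof.* Replacing $f$ by $g+(f-g)/A$ shows that $O_m(At)\le A^2O_m(t)$ for $A\ge1$. Thus (3.3) gives $O_m(1)\le C\Gamma_m$.

The converse follows the argument of [LRS]. Put $\phi:=f-f_W$ and $\psi:=2\phi\,(f_W-y)$, so that $h_f=\phi^2+\psi$. Convexity gives $\rho\psi\ge0$. Hence
$$-2\rho_{\mathbf z}h_f\le(\rho-\rho_{\mathbf z})\big(\tfrac32\phi^2+2\psi\big)-\tfrac12(\rho+\rho_{\mathbf z})\phi^2.$$
The expected supremum of the left side is $2(\Phi-B_m\Phi)(\rho)$. The function $3\phi^2+4\psi$ is $11$-Lipschitz in $\phi(x)$. Symmetrization and (1.2) therefore give $2\Gamma_m\le O_m(11)\le121\,O_m(1)$.

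Finally, $\Delta_\rho(f)\ge\rho\phi^2$, so $\Delta_\rho(f)+\Delta_\rho(g)\ge\frac12\|f-g\|_{L_2(\rho_X)}^2$ and $\omega(\tau)\le\tau/2$. The bound $\omega(\tau)\le\sqrt\tau\operatorname{diam}W$ holds for every class. The lower bound is in Lemma 4.1. □

By Lemma 4.1, convex classes have the smallest possible order of $\omega$. At the other extreme, if some $f_\rho$ has two projections at $L_2(\rho_X)$ distance $L>0$, then $\omega(\tau)\ge L\sqrt\tau$. These two cases produce the exponents $m\eta^2$ and $m\eta^4$.

**Example 2. Classes with prescribed entropy.** The open cases in [T] are:

- I. $\mathcal S^r(D)$ with $r\le1/2$;
- II. its $L_2(\rho_X)$ analogue $\mathcal S_2^r(D)$ with $r<1$;
- III. the convex members of $\mathcal S_q^r(D)$, $q=1,2,\infty$.

The definition of $\mathbf{AC}^p_m$ involves all measures. We therefore take $\mathcal S^r_q(D)$, $q=1,2$, to consist of the classes bounded by $D$ with $\epsilon_n(W,L_q(\mu))\le Dn^{-r}$ for *every* marginal $\mu$, and we put $\mathcal S_\infty^r:=\mathcal S^r$. Let
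$$\lambda_m:=\begin{cases}m^{-r},&r<1/2,\\ m^{-1/2}\ln m,&r=1/2,\\ m^{-\frac{2r}{1+2r}},&r>1/2.\end{cases}$$
These rates are familiar as upper bounds from chaining (cf. [KT], [RST]).

**Theorem 5.2.** *Let $X=[0,1]$, $D\le1/4$, $q\in\{1,2,\infty\}$ and $\ln(1/\delta_0)\le s\le m$. With constants depending on $r$ and $D$,*
$$\sup_{W\in\mathcal S_q^r(D)}t_m(W,e^{-s})\asymp\lambda_m+\sqrt{\frac sm},\qquad \sup_{\substack{W\in\mathcal S_q^r(D)\\ W\text{ convex}}}t_m(W,e^{-s})\asymp\lambda_m+\frac sm.$$

*Proof.* It is enough to prove the upper bounds for $q=2$. Indeed, the uniform $L_1$ condition implies that the fat-shattering dimension of $W$ at scale $\epsilon$ is at most $C(r,D)\epsilon^{-1/r}$. By [RV], such a bound for all $\epsilon>0$ implies $\ln N(W,\epsilon,L_2(\mu))\le C'(r,D)\epsilon^{-1/r}$ for all $\mu$, where $N$ is the covering number.

For $g\in W$ let $Y(R):=\frac1m\sup\{\langle\sigma,f-g\rangle:|f-g|_2^2\le mR^2\}$. Dudley's chaining bound [LT] gives
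$$(EY(R)^2)^{1/2}\le C(r,D)\Big(m^{-r}+m^{-1/2}\sum_{1\le2^k\le m}2^{k/2}\min(R,2^{-kr})\Big).$$
Taking $R=1$ and using (3.11), we get $\Gamma_m\le\sup_\rho\Psi_\rho(4)\le C(r,D)(\lambda_m+m^{-1/2})$.

For convex $W$, the normalized supremum in $O_m(1)$ is at most $Y(R)+Y(R)^2/R^2$. Taking $R^2=\lambda_m$ gives $O_m(1)\le C(r,D)\lambda_m$. The upper bounds now follow from Theorems 1.4 and 5.1.

For the lower bounds it is enough to take $q=\infty$. The two constants $\pm D$ give $\omega(\tau)\ge2D\sqrt\tau$. The segment joining two sufficiently small constants gives $\omega(\tau)\ge c(r,D)\tau$. It remains to obtain $\lambda_m$ with a convex class.

Take $N=2^L$ points with $m/2<N\le m$, and identify functions on them with their piecewise linear interpolants. Let $W$ consist of all sums $\alpha\sum_{k=0}^L2^{-kr}g_k$, where $|g_k|\le1$ and $g_k$ is constant on each of the $2^k$ dyadic blocks of points. Rounding $g_k$ to accuracy $2^{-(r+1)(j-k)}$ for $k\le j$, and dropping the other terms, requires $C(r)2^j$ bits and gives uniform error $C(r)\alpha2^{-jr}$. So $W\in\mathcal S^r(D)$ for small $\alpha=\alpha(r,D)$.

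Let $k_1$ be the least integer with $2^{k_1}\ge N^{1/(1+2r)}$. Take $g_k=0$ for $k<k_1$. For $k\ge k_1$, let $g_k$ on each block be the sign of the sum of the $\sigma_i$ over that block. The resulting $f$ satisfies
$$\frac1NE\langle\sigma,f\rangle\ge c\,\alpha N^{-1/2}\sum_{k=k_1}^L2^{k(1/2-r)},\qquad \frac1N|f|_2^2\le C(r)\alpha^22^{-2k_1r}.$$
For small $\alpha$ the second bound is at most half of the first. Hence $O_N(1)\ge c(r,D)\lambda_m$. Theorem 5.1, Lemma 2.1 and Theorem 1.4 complete the proof. □

**Example 3. The role of (1.1).** Let $X$ have $2m$ points, let $\epsilon:=m^{-1/4}/4$, and take
$$W:=\{0\}\cup[1-\epsilon,1]^X.$$
Then $\operatorname{diam}W=M$ and $Z=X\times[0,1]$.

For $y\le1$ and $w\in[1-\epsilon,1]$ we have $(1-\epsilon-y)^2\le(w-y)^2+\epsilon^2$. Choosing the empirically better of the two constants $0$ and $1-\epsilon$ therefore shows that $R_m(W)\le Cm^{-1/2}$.

Now let $x$ be uniform and $y=2/3$. The function equal to $1-\epsilon$ on the sample and to $1$ elsewhere is a least squares estimator. Its excess error is at least $\epsilon/5=m^{-1/4}/20$. Thus Theorem 1.3 fails if $M/2$ in (1.1) is replaced by $M$.
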